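\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib,hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inpr}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fz}{\mathfrak{z}}

\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{proposition}[theorem]{\underline{Proposition}}
\newtheorem{lemma}[theorem]{\underline{Lemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\underline{Definition}}
\newtheorem{example}[theorem]{\underline{Example}}

\title{Vector Autoregressive Processes on Symmetric Spaces:\\ Optimal Rates and a Sharp Threshold for the Reference Point}
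\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Riemannian autoregression is a linear autoregression in the tangent space at an unknown reference point $\mu$, observed through the exponential map.
This paper determines the local minimax rate for estimating $\mu$ from one trajectory, on every symmetric space of non-compact type, for every order and for almost every choice of operator coefficients, stable or explosive.
The rate depends only on the two largest characteristic roots $\lambda_1$ and $\lambda_2$.
When $\lambda_1>1$ there is a sharp threshold: consistent estimation is impossible if $\abs{\lambda_2}^2<\lambda_1$, while the optimal error is of the exponentially small order $(\lambda_1/\abs{\lambda_2}^2)^n$ if $\abs{\lambda_2}^2>\lambda_1$.
Neither behaviour occurs in flat space.
Negative and non-real dominant roots lead to other rates, which are also found.
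On hyperbolic spaces, one estimator without tuning parameters attains all of the rates, including $n^{-1/2}$ at the threshold.
On the other symmetric spaces it attains them for almost every model, provided that in one regime the search is confined to a fixed neighbourhood of $\mu$.
\end{abstract}

\section{Introduction}
Time series of covariance matrices or of probability distributions take values in curved spaces, and several autoregressive models are available for such data.
For example, \cite{zhu2024} treat spheres, \cite{bulte2024} treat Hadamard spaces, and \cite{ding2025} fit a model with an attractor point to covariance matrices of EEG signals.
The factor model of \cite{huang2026} places a stationary process in the tangent space at a reference point, which is estimated by the sample Fr\'echet mean.

The closest work to ours is \cite{abuqrais2026}.
They study the recursion $\log_\mu X_k=\phi\log_\mu X_{k-1}+\varepsilon_k$ with a scalar $\phi$, and prove that $\mu$ and $\phi$ can be estimated consistently when $\abs{\phi}<1$.
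They close with two problems.
One is to allow operator coefficients and several lags.
The other is to estimate $\mu$ when the process is explosive and has no invariant law, for which they suggest looking for the base point with the smallest autoregressive residuals.
In linear spaces, least squares estimation of explosive vector autoregressions is well understood \citep{anderson1959,lai1985,nielsen2005}.
There $\mu$ enters only through an intercept, and the optimal rate for it is generically $n^{-1/2}$.

This paper takes the two problems together.
Let $\lambda_1,\lambda_2$ be the two characteristic roots of largest modulus, with $\abs{\lambda_1}\ge\abs{\lambda_2}$, and put
\begin{equation}\label{eq:rate}
\kappa=\begin{cases}
1, & \abs{\lambda_1}<1,\\
\abs{\lambda_1}, & \abs{\lambda_1}>1,\ \lambda_1\notin\R,\\
\max\{1,\abs{\lambda_2}\}, & \lambda_1<-1,\\
\abs{\lambda_2}^2/\lambda_1, & \lambda_1>1,
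\end{cases}
\qquad\qquad
r_n=\begin{cases}
\kappa^{-n}, & \kappa>1,\\
n^{-1/2}, & \kappa=1,\\
1, & \kappa<1.
\end{cases}
\end{equation}
We prove that $r_n$ is the local minimax rate for $\mu$, on every symmetric space of non-compact type and for almost all coefficients.
Thus curvature can make the reference point exponentially easier to estimate than in a linear space, and it can also make consistent estimation impossible.

The last case of \eqref{eq:rate} has a geometric explanation.
At time $k$ the tangent process has travelled a distance of order $\lambda_1^k$ along a ray, and the second root displaces it from the ray by order $\abs{\lambda_2}^k$.
Near the ray, a change of base point is affine to first order.
Its linear part is absorbed by the unknown coefficients, and its constant part vanishes for some displacements of $\mu$.
These displacements are visible only through a quadratic term of size $\abs{\lambda_2}^{2k}/\lambda_1^k$, which competes with noise of size one.
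The comparison of $\abs{\lambda_2}^2$ with $\lambda_1$ is familiar from the limit theorems of \cite{kesten1966} for multitype branching processes, where it arises for a different reason.

There are three contributions.
First, we construct an estimator that uses no knowledge of the roots and attains $r_n$ under a second moment assumption (Theorem \ref{thm:upper}).
It searches over the whole manifold, except when $\lambda_1>1$ and the space is not real hyperbolic.
In that case our upper bound needs a search region of small but fixed diameter, and it excludes the null set $\abs{\lambda_2}^2=\lambda_1$.
Second, we prove matching lower bounds for Gaussian noise, even when the roots are known (Theorem \ref{thm:lower}).
Third, we show that the quadratic term detects every infinitesimal displacement of $\mu$, whatever the rank of the space (Proposition \ref{prop:nondeg}).
This is why the threshold is the same for hyperbolic spaces and for covariance matrices.

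Section 2 collects the geometric and probabilistic tools.
Section 3 introduces the model and the estimator.
Section 4 proves the upper and lower bounds.
Section 5 applies them to two families of spaces, and Section 6 lists what remains open.
The geometric proofs are in the appendix.

\section{Geometric and Probabilistic Background}

\subsection{Symmetric spaces}
Throughout, $M$ is a Riemannian symmetric space of non-compact type, of dimension $d\ge2$; see \cite{helgason1978} for the facts in this paragraph.
It is a Hadamard manifold, so each $\log_p$ is a $1$-Lipschitz diffeomorphism of $M$ onto $T_pM$.
Fix $\mu\in M$.
The Lie algebra of the isometry group splits as $\fg=\mathfrak k\oplus\fp$, where $\mathfrak k$ is the isotropy algebra of $\mu$ and $\fp=T_\mu M$.
The inner product of $\fp$ extends to $\fg$ so that $\ad y=[y,\cdot\,]$ is symmetric for every $y\in\fp$.
The curvature tensor is parallel, and $R(v,y)y=-(\ad y)^2v$.
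Even functions of $\ad y$ preserve $\fp$.
A vector $h\in\fp$ is regular if $\fa=\{v\in\fp:[h,v]=0\}$ is abelian.
The regular vectors form the complement of a proper algebraic subset, and the rank of $\ad h$ is constant on them.
For regular $h$, the joint eigenspaces $\fg_\alpha$ of $\ad\fa$ with $\alpha\neq0$ are indexed by the restricted roots, none of which vanishes at $h$.

Let $\Lambda(y)$ be the restriction of $\abs{\ad y}$ to $\fp$, and let $\Pi(y)$ be the orthogonal projection onto its kernel.
Both are analytic on the regular set.
For regular $h$, define the operator
\[
L_h(x,x')=D^2\Lambda(h)[x,x'],
\]
extended complex-bilinearly in $x,x'$.
Since $\Lambda$ is even and positively homogeneous of degree one, $L_{-h}=L_h$ and $L_h(h,\cdot\,)=0$.
In the real hyperbolic space $\mathbb H^d$ of curvature $-1$, every non-zero vector is regular and $\Lambda(y)=\norm{y}I-yy^\top/\norm{y}$.
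Hence, for $\norm h=1$ and $z\perp h$,
\begin{equation}\label{eq:Lhyp}
L_h(z,z)=\norm z^2(I+hh^\top)-2zz^\top .
\end{equation}
This is invertible when $z\ne0$.
The corresponding statement holds on every $M$.

\begin{proposition}\label{prop:nondeg}
For each regular $h$, the polynomial $x\mapsto\det L_h(x,x)$ on $\fp$ is not identically zero.
\end{proposition}
\begin{proof}
See Appendix \ref{app:nondeg}.
\end{proof}

We next describe how logarithmic coordinates change with the base point.
For $v\in\fp$, let $\mu_v=\exp_\mu v$, let $\tau_v$ be parallel transport along the geodesic from $\mu$ to $\mu_v$, and put
\[
T_v=\tau_v^{-1}\circ\log_{\mu_v}\circ\exp_\mu\colon\fp\to\fp .
\]

\begin{lemma}\label{lem:base}
The following statements hold uniformly for $v$ in a bounded set.
\begin{enumerate}
\item We have $\norm{DT_v-I}\le C\norm v$, $\norm{(DT_v)^{-1}}\le C$ and
\[
\norm{T_v(y)-y+v}\le C\norm v\dist(y,\R v).
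\]
The time-one map $H_v$ of the equation $\dot y=-\Lambda(y)v$ is positively homogeneous of degree one and bi-Lipschitz, and $\norm{T_v(y)-H_v(y)}\le C\norm v$.
\item We have $\inpr{y-T_v(y)}{v}\ge\norm v^2$.
For each $\eta>0$ there is $c>0$ such that $\inpr{y-T_v(y)}{v}\ge c\norm y\norm v^2$ whenever $\norm y\ge1$ and $\norm{[y,v]}\ge\eta\norm y\norm v$.
\item The map $H_v$ is smooth on the regular set.
For regular $h$, put $A_v=DH_v(h)$ and $Q_v=D^2H_v(h)$.
There is $b_v\in\fp$ such that, for $\rho\ge1$ and $\norm z\le c\rho$, locally uniformly in $h$,
\begin{align}
T_v(\rho h+z)&=A_v(\rho h+z)+b_v+\frac{Q_v(z,z)}{2\rho}
+\norm v\,O\Big(\frac{1+\norm z}{\rho}+\frac{\norm z^3}{\rho^2}\Big),\label{eq:exp}\\
DT_v(\rho h+z)&=A_v+\norm v\,O\Big(\frac{1+\norm z}{\rho}\Big).\label{eq:Dexp}
\end{align}
The coefficients are smooth in $(v,h)$ and, up to errors $O(\norm v^2)$,
\begin{equation}\label{eq:lin}
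A_vx=x-D\Lambda(h)[x]v,\qquad b_v=-\Pi(h)v,\qquad Q_v(x,x')=-L_h(x,x')v .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:base}.
\end{proof}

\subsection{Vector autoregressions in linear spaces}
Let $\Phi_1,\dots,\Phi_q$ be linear operators on $\fp$, and let
\begin{equation}\label{eq:var}
Y_k=\Phi_1Y_{k-1}+\dots+\Phi_qY_{k-q}+\varepsilon_k,\qquad k\ge q.
\end{equation}
We always assume that the $\varepsilon_k$ are i.i.d., centred and square integrable, with a Lebesgue density, and that $(Y_0,\dots,Y_{q-1})$ is square integrable and independent of them.
Put
\[
\Psi(z)=z^qI-\sum_{j=1}^q z^{q-j}\Phi_j,\qquad \chi_0(z)=\det\Psi(z),\qquad m=dq.
\]
The characteristic roots are the zeros of $\chi_0$, ordered so that $\abs{\lambda_1}\ge\dots\ge\abs{\lambda_m}$.
When they are simple, let $u_j$ be a unit vector spanning $\ker\Psi(\lambda_j)$ in $\fp\otimes\mathbb C$.
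We choose real vectors for real roots and conjugate vectors for conjugate roots.
The forward shift is denoted by $S$, so that $SY_k=Y_{k+1}$.
The following decomposition is standard and goes back to \cite{anderson1959}.

\begin{lemma}\label{lem:var}
Suppose that the roots are simple and that none has modulus one.
Then
\[
Y_k=\sum_{\abs{\lambda_j}>1}W_j\lambda_j^ku_j+V_k ,
\]
where each $W_j$ is square integrable and almost surely non-zero, and $\abs{E\inpr{V_k}{V_l}}\le C\theta^{\abs{k-l}}$ for some $\theta<1$.
Moreover, $\xi_k=\chi_0(S)Y_k$ is a finite moving average of the noise.
\end{lemma}
\begin{proof}
Expand $(Y_k,\dots,Y_{k+q-1})$ in the eigenvectors $(u_j,\lambda_ju_j,\dots,\lambda_j^{q-1}u_j)$ of the companion matrix.
Then $Y_k=\sum_j\zeta_{j,k}u_j$ and $\zeta_{j,k+1}=\lambda_j\zeta_{j,k}+l_j(\varepsilon_{k+q})$, where $l_j$ is the last block of a left eigenvector.
If this block vanished, the eigenvector equations would make all blocks vanish, so $l_j\ne0$.
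For $\abs{\lambda_j}>1$, put $W_j=\zeta_{j,0}+\sum_{i\ge0}\lambda_j^{-i-1}l_j(\varepsilon_{q+i})$.
This has no atoms, because $\varepsilon_q$ has a density, and
\[
\zeta_{j,k}-W_j\lambda_j^k=-\sum_{i\ge0}\lambda_j^{-i-1}l_j(\varepsilon_{k+q+i}).
\]
Thus the coefficient of $\varepsilon_i$ in $V_k$ decays geometrically in $\abs{i-k}$, and the contribution of the initial values decays geometrically in $k$.
This gives the covariance bound.
Finally, multiply $\Psi(S)Y_k=\varepsilon_{k+q}$ by the adjugate of $\Psi(S)$.
\end{proof}

\section{Riemannian vector autoregression}

\subsection{Definition and basic properties}
The model is the extension proposed in \citet[Section 6]{abuqrais2026}.

\begin{definition}[Riemannian vector autoregressive process]
An R-VAR$(q)$ process with reference point $\mu$ is a process $X_k=\exp_\mu Y_k$, where $(Y_k)$ satisfies \eqref{eq:var}.
It is Gaussian if $\varepsilon_k$ and $(Y_0,\dots,Y_{q-1})$ are centred Gaussian vectors with non-singular covariances.
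\end{definition}

Only $M$, $q$ and $X_0,\dots,X_n$ are available to the statistician.
To discuss optimality we need a family of nearby models.
For $w\in\fp$ and $\Gamma\in GL(\fp)$, let $P_{w,\Gamma}$ be the law of the process $\exp_{\mu_w}(\tau_w\Gamma Y_k)$.
This is an R-VAR$(q)$ process with reference point $\mu_w$ and with the same characteristic roots.
It is Gaussian if the original process, whose law is $P_{0,I}$, is Gaussian.

We exclude a null set of coefficients.
For a real monic polynomial $\chi$ with roots $\sigma_1,\dots,\sigma_m$, put
\[
\Delta(\chi)=\chi(1)\prod(\sigma_i\sigma_j-\sigma_k\sigma_l),
\]
where the product is over $i\le j$ and $k\le l$ with $(i,j)\ne(k,l)$.
By symmetry, $\Delta$ is a polynomial in the coefficients of $\chi$.
We call $\chi$ non-resonant if $\Delta(\chi)\ne0$.
In that case its roots are simple and non-zero, no two are opposite, and two distinct roots of equal modulus are conjugate.

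\begin{definition}[Generic coefficients]
The coefficients, or the process, are generic if the following conditions hold.
\begin{enumerate}
\item[(G1)] The polynomial $\chi_0$ is non-resonant and has no root of modulus one.
\item[(G2)] If $\abs{\lambda_1}>1$ and $\lambda_1$ is real, then $u_1$ is regular and $L_{u_1}(u_2,\bar u_2)$ is invertible.
If $\abs{\lambda_1}>1$ and $\lambda_1$ is not real, then $[v,u_1]\neq0$ for all non-zero $v\in\fp$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:generic}
Lebesgue-almost every $(\Phi_1,\dots,\Phi_q)$ is generic.
\end{proposition}
\begin{proof}
Condition (G1) holds when $\Delta(\chi_0)\prod_{i\le j}(\lambda_i\lambda_j-1)\ne0$.
This is a polynomial in the coefficients.
It is not identically zero, since diagonal coefficients realise any real roots.

Next, $u_1$ and $u_2$ are almost always linearly independent over $\mathbb C$.
For $q=1$ they are eigenvectors with distinct eigenvalues.
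For $q\ge2$, $\lambda\ne\lambda'$ and $u\ne0$, the conditions $\Psi(\lambda)u=\Psi(\lambda')u=0$ are $2d$ independent affine equations in the complex coefficients.
The triples $(\lambda,\lambda',\mathbb Cu)$ form a variety of dimension $d+1<2d$, so the exceptions lie in a proper algebraic subset.

Conjugating the coefficients by $\Gamma\in GL(\fp)$ preserves null sets and replaces $u_j$ by $\Gamma u_j$.
By Fubini's theorem, it suffices to check (G2) for $(\Gamma u_1,\Gamma u_2)$ and almost every $\Gamma$.
Suppose that $\lambda_1$ is real.
Fix a regular $h$, and use Proposition \ref{prop:nondeg} to choose $x$ with $L_h(x,x)$ invertible.
On the affine space of real operators with $\Gamma u_1=h$, the function $\det L_h(\Gamma u_2,\Gamma\bar u_2)$ is a polynomial.
Since $u_2\notin\mathbb Cu_1$, some operator in this space has $\Gamma u_2=c_1h+c_2x$ with $c_1,c_2\in\mathbb C$ and $c_2\ne0$.
There $L_h(\Gamma u_2,\Gamma\bar u_2)=\abs{c_2}^2L_h(x,x)$, so the polynomial is non-zero.

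If $\lambda_1$ is not real, then $u_2=\bar u_1$, and some real $\Gamma$ sends $u_1$ to $h+ix$.
A vector $v$ commuting with $h$ and $x$ satisfies $\Lambda(h+sx)v=0$ for all $s$, so $L_h(x,x)v=0$ and $v=0$.
Hence $v\mapsto[v,\Gamma u_1]$ is injective for one $\Gamma$, and therefore for almost every $\Gamma$.
\end{proof}

\begin{example}\label{ex:plane}
Let $M=\mathbb H^2$ and $q=1$.
Two tangent vectors commute only if they are proportional.
Together with \eqref{eq:Lhyp}, this shows that (G1) implies (G2).
Thus $\Phi_1$ is generic exactly when its eigenvalues are non-zero, lie off the unit circle and satisfy $\lambda_1\ne\pm\lambda_2$.
\end{example}

\subsection{Estimators}
Following the suggestion of \cite{abuqrais2026}, we look for a base point at which the residuals are small.
By Lemma \ref{lem:var}, a scalar filter is enough to form residuals, as in Prony's method for sums of exponentials.
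For $p\in M$ and a real monic polynomial $\chi$ of degree $m$, put
\[
e_k(p,\chi)=\chi(S)\log_pX_k\in T_pM,\qquad 0\le k\le n-m.
\]
With $\norm\chi$ the Euclidean norm of the coefficients, define
\begin{equation}\label{eq:contrast}
\mathcal C_n(p,\chi)=\max_{0\le k\le n-m}\frac{\norm{e_k(p,\chi)}}{n-k}
+\frac1{\sqrt n}\norm{\sum_{k=0}^{n-m}e_k(p,\chi)}
+d(p,X_0)+\norm\chi+\frac1{\abs{\Delta(\chi)}} .
\end{equation}
The first term controls the latest residuals, which carry the exponential rates.
The second controls their average, which carries the rate $n^{-1/2}$.
The last term prevents the filter from removing the extra exponentials that a wrong base point creates.

For a non-empty closed set $\Theta\subseteq M$, let $(\hat\mu_n,\hat\chi_n)$ be a measurable minimiser of $\mathcal C_n$ over $p\in\Theta$ and all $\chi$.
It exists because $\mathcal C_n$ is continuous with values in $(0,\infty]$ and has compact sublevel sets.

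\section{Asymptotic properties}
We first show that $\hat\mu_n$ attains the rate $r_n$ of \eqref{eq:rate}, and then that no estimator improves on it.

\subsection{Convergence of the estimator}
We need to know which coefficients in \eqref{eq:exp} determine $v$.
Write $A_v^\pm$ and $b_v^\pm$ for the coefficients at $\pm h$, and put
\[
\bar A_v=\tfrac12(A_v^++A_v^-),\qquad B_v=\tfrac12(A_v^+-A_v^-),\qquad \bar b_v=\tfrac12(b_v^++b_v^-).
\]
Homogeneity of $H_v$ gives
\begin{equation}\label{eq:euler}
2\bar A_vh=H_v(h)-H_v(-h),\qquad 2B_vh=H_v(h)+H_v(-h).
\end{equation}

\begin{lemma}\label{lem:sep}
Let $h$ be regular and let $L_h(u,\bar u)$ be invertible.
The following statements hold, with positive constants that are locally uniform in $(h,u)$.
\begin{enumerate}
\item If $B_vh=0$, then $\bar A_v$ is invertible.
For $v$ in any bounded set,
\[
\norm{B_vh}+\norm{B_vu}\ge c\norm v,\qquad \norm{B_vh}+\norm{\bar b_v}\ge c\norm v .
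\]
\item There is $\varrho>0$ such that $\norm{Q_v(u,\bar u)}\ge c\norm v$ for $\norm v\le\varrho$.
\item If $M$ is a real hyperbolic space, then for $v$ in any bounded set and $s$ in any compact subset of $(0,\infty)$,
\[
\norm{Q_v(u,\bar u)}\ge c\norm v,\qquad\norm{b_v+sQ_v(u,\bar u)}\ge c\norm v .
\]
\item There are arbitrarily small $v\ne0$ with $b_v=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sep}.
\end{proof}

\begin{theorem}[Rate of convergence]\label{thm:upper}
Let $(X_k)$ be a generic R-VAR$(q)$ process with $\kappa\ge1$.
Assume one of the following.
\begin{enumerate}
\item[(a)] $M$ is a real hyperbolic space or $\lambda_1\notin(1,\infty)$, and $\Theta=M$.
\item[(b)] $\abs{\lambda_2}^2>\lambda_1>1$, and $\Theta$ is a closed neighbourhood of $\mu$ of diameter at most $\varrho$, where $\varrho>0$ depends only on $M$, $u_1$ and $u_2$.
\end{enumerate}
Then $d(\hat\mu_n,\mu)=O_P(r_n)$.
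More precisely, there is a neighbourhood $\mathcal N$ of $(0,I)$ such that
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{(w,\Gamma)\in\mathcal N}P_{w,\Gamma}\big(d(\hat\mu_n,\mu_w)>Kr_n\big)=0 .
\]
\end{theorem}

\begin{proof}
\emph{Reduction to a deterministic statement.}
Let $\Omega_n$ be the event on which $K_0^{-1}\le\abs{W_j}\le K_0$ for all explosive roots,
\[
\norm{V_k}+\norm{\xi_k}\le K_0\min\{k+1,n-k+1\}\qquad(0\le k\le n),
\]
and
\[
\norm{\sum_{k=0}^{n-m}\xi_k}+\norm{\sum_{k=0}^n(-1)^kV_k}\le K_0\sqrt n .
\]
Lemma \ref{lem:var} and Chebyshev's inequality give $\inf_nP(\Omega_n)\to1$ as $K_0\to\infty$.
Fix $K_0$.
All the laws $P_{w,\Gamma}$ are realised by the same process $(Y_k)$.
It therefore suffices to bound $d(\hat\mu_n,\mu_w)/r_n$ uniformly over large $n$, outcomes in $\Omega_n$ and $(w,\Gamma)\in\mathcal N$.

Take $\mathcal N$ compact and so small that $\mu_w\in\Theta$ and that (G2), and Lemma \ref{lem:sep} where it applies, hold uniformly for $(\Gamma u_1,\Gamma u_2)$.
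The map $\tau_w$ is the differential of an isometry, and $\mathcal C_n$ is invariant under isometries.
So we may move $\mu_w$ back to $\mu$, replacing $Y_k,u_j,V_k,\xi_k$ by their images under $\Gamma$.
All estimates below are uniform in $\Gamma$, which we omit from the notation.

Suppose that the bound fails.
Write $v=\log_\mu\hat\mu_n$, $\delta=\norm v$ and $\hat\chi=\hat\chi_n$.
Then $\delta/r_n\to\infty$ along some sequence of sample sizes, outcomes in $\Omega_n$ and parameters.
All limits below are taken along this sequence.
On $\Omega_n$ we have $\mathcal C_n(\hat\mu_n,\hat\chi)\le\mathcal C_n(\mu,\chi_0)=O(1)$.
Passing to a subsequence, we may assume that $\Gamma$ and the $W_j$ converge, that $v\to v_\infty$, and that $\hat\chi\to\chi_\infty$, where $\chi_\infty$ is non-resonant.

\emph{Filtering.}
Put $Z_k=T_v(Y_k)$.
The transported residuals are $e_k=\hat\chi(S)Z_k$.
We say that an estimate holds near $n$ if it holds at $k=n-j$ for each fixed admissible $j$, and similarly near $0$.
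Call a sequence small if it is $O(1)$ near $0$ and near $n$, and its sum is $O(\sqrt n)$.
The sequence $(\xi_k)_{k\le n-m}$ is small.
So is $(e_k)$, by \eqref{eq:contrast} and the bound $\norm{Z_k}\le\norm{Y_k}+\delta$.
Smallness is preserved by polynomials in $S$ of bounded degree with bounded coefficients.

Fix $\gamma\in\mathbb C$.
Let $G_k$ denote any linear combination of a fixed finite set of sequences $\sigma^k$ with $\sigma\ne\gamma$, and let $A$ be an operator of bounded norm.
The coefficients of $G_k$, the operator $A$ and the vector $\omega$ below may depend on $n$.
\begin{enumerate}
\item[(F1)] If $\abs\gamma>1$ and $Z_k=\omega\gamma^k+G_k+o(\abs\gamma^n)$ near $n$, with $\omega$ bounded away from zero, then $\chi_\infty(\gamma)=0$.
\item[(F2)] If $\abs\gamma>1$, $\chi_\infty(\gamma)\chi_0(\gamma)\ne0$ and $Z_k=AY_k+\omega\gamma^k+G_k+o(\delta\abs\gamma^n)$ near $n$, then $\omega=O(\abs\gamma^{-n})+o(\delta)$.
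\item[(F3)] If $\gamma=1$ and $Z_k=AY_k+G_k+N_k$ for $0\le k\le n$, with $N_k=O(1)$ near $0$ and near $n$, then $\sum_{k=0}^nN_k=O(\sqrt n)$.
\end{enumerate}
To see this, let $\pi$ be the product of the factors $z-\sigma$, so that $\pi(S)G_k=0$ and $\pi(\gamma)\ne0$.
Dividing the last term of the small sequence $(\pi\hat\chi)(S)Z_k$ by $\gamma^n$ gives (F1).
The sequence
\[
(\pi\hat\chi\chi_0)(S)(Z_k-AY_k-G_k)=\pi(S)\big(\chi_0(S)e_k-A\hat\chi(S)\xi_k\big)
\]
is also small, and its last term gives (F2).
In (F3), its sum is $(\pi\hat\chi\chi_0)(1)\sum_kN_k+O(1)$, and the scalar factor is bounded away from zero by non-resonance.

\emph{Case 1: $\abs{\lambda_1}<1$.}
Here $Y_k=V_k$, so (F3) applies with $A=I$ and $N_k=Z_k-Y_k$.
By Lemma \ref{lem:base}(2), $\norm{\sum_kN_k}\ge(n+1)\delta$.
Thus $\delta=O(n^{-1/2})$, a contradiction.

\emph{Case 2: $\lambda_1=\kappa \mathrm e^{i\vartheta}$ is not real and $\kappa>1$.}
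By a diagonal argument we may assume that $v/\delta\to v_*$ and that, for every integer $j\le0$, the limits
\[
y_j=\lim\frac{Y_{n+j}}{\kappa^{n+j}},\qquad g_j=\lim\frac{Y_{n+j}-Z_{n+j}}{\delta\kappa^{n+j}}
\]
exist.
We have $y_j=\operatorname{Re}(W\mathrm e^{ij\vartheta}u_1)$ for some $W\ne0$, and $(g_j)$ is bounded by Lemma \ref{lem:base}(1).
By (G2), the real and imaginary parts of $u_1$ are independent and do not both commute with $v_*$.
Since $\sin\vartheta\ne0$, both $\norm{y_j-y_{j-1}}$ and $\norm{[y_j,v_*]}+\norm{[y_{j-1},v_*]}$ are bounded below, uniformly in $j$.
Lemma \ref{lem:base}(2) then gives $\inpr{g_j+g_{j-1}}{v_*}\ge c>0$.

Now $(\hat\chi\chi_0)(S)(Y_k-Z_k)$ is small and $\delta\kappa^n\to\infty$.
Hence $(\chi_\infty\chi_0)(\kappa S)g_j=0$ for $j\le-2m$.
Average this identity over a long interval of $j$.
The averages of $g_j$ stay away from zero, so $\chi_\infty(\kappa)\chi_0(\kappa)=0$.
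Non-resonance gives $\chi_0(\kappa)\ne0$.
Thus $\kappa$ is a root of $\chi_\infty$, and by non-resonance it is the only root of that modulus.

On the other hand, $\kappa^{-n}Z_{n+j}\to\kappa^jH_{v_\infty}(y_j)$, and this sequence is annihilated by $\chi_\infty(S)$.
So $H_{v_\infty}(y_j)$ is a linear combination of the sequences $(\sigma/\kappa)^j$, where $\sigma$ runs over the roots of $\chi_\infty$.
It is bounded as $j\to-\infty$, so no root with $\abs\sigma<\kappa$ occurs.
It therefore converges as $j\to-\infty$.
This is impossible, because $H_{v_\infty}$ is bi-Lipschitz and $\norm{y_j-y_{j-1}}$ is bounded below.

In the remaining cases $\lambda_1$ is real.
Put
\[
h=\sgn(W_1)u_1,\qquad \rho_k=\abs{W_1}\abs{\lambda_1}^k,\qquad z_k=Y_k-W_1\lambda_1^ku_1 .
\]
The ratio $(1+\norm{z_k})/\rho_k$ decays geometrically, so \eqref{eq:exp} applies from a fixed index onwards.
For the earlier indices, the expansions below follow from $Z_k-Y_k=O(\delta)$.
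If $\abs{\lambda_2}>1$, then for some $1<\nu<\abs{\lambda_2}$,
\begin{equation}\label{eq:z}
z_k=W_2\lambda_2^ku_2+(\text{its conjugate, if }\lambda_2\notin\R)+O(\nu^k).
\end{equation}

\emph{Case 3: $\lambda_1<-1$.}
Apply \eqref{eq:exp} at $(-1)^kh$.
With $b'=\frac12(b_v^+-b_v^-)$,
\begin{equation}\label{eq:neg}
Z_k=\bar A_vY_k+\rho_kB_vh+(-1)^kB_vz_k+\bar b_v+(-1)^kb'+O\Big(\delta\,\frac{1+\norm{z_k}^2}{\abs{\lambda_1}^k}\Big),
\end{equation}
and $B_v$, $\bar b_v$ and $b'$ are $O(\delta)$.
By \eqref{eq:euler}, $\bar A_vh$ is bounded away from zero, so (F1) gives $\chi_\infty(\lambda_1)=0$.
Consequently neither $\chi_\infty$ nor $\chi_0$ vanishes at $-\lambda_1$.
Then (F2) gives $B_vh=O(\abs{\lambda_1}^{-n})+o(\delta)=o(\delta)$.
In particular $B_{v_\infty}h=0$, and $\bar A_{v_\infty}$ is invertible by Lemma \ref{lem:sep}(1).

Suppose that $\abs{\lambda_2}>1$, and insert \eqref{eq:z} into \eqref{eq:neg}.
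No two roots of $\chi_0$ are opposite, so the coefficients of $\lambda_2^k$ and $(-\lambda_2)^k$ are $W_2\bar A_vu_2$ and $W_2B_vu_2$.
By (F1), $\chi_\infty(\lambda_2)=0$.
So (F2) applies at $-\lambda_2$ and gives $B_vu_2=O(r_n)+o(\delta)=o(\delta)$.

If instead $\abs{\lambda_2}<1$, then $z_k=V_k$.
Apply (F3) with $G_k=\rho_kB_vh+(-1)^kb'$.
The remainders in \eqref{eq:neg} are summable and $\sum_k(-1)^kV_k=O(\sqrt n)$, so $\bar b_v=O(n^{-1/2})=o(\delta)$.
Both alternatives contradict Lemma \ref{lem:sep}(1).

\emph{Case 4: $\lambda_1>1$.}
Since $\kappa\ge1$, we have $\abs{\lambda_2}>1$.
Equations \eqref{eq:exp} and \eqref{eq:z} give, for a fixed $\theta<1$,
\begin{equation}\label{eq:pos}
Z_k=A_vY_k+b_v+s\,Q_v(u_2,\bar u_2)\kappa^k+G_k+O\big(\delta(\theta\kappa)^k\big).
\end{equation}
If $\lambda_2$ is real, then $s=\abs{W_2}^2/(2\abs{W_1})$ and $G_k=0$.
Otherwise $s=\abs{W_2}^2/\abs{W_1}$, and $G_k$ is a combination of $(\lambda_2^2/\lambda_1)^k$ and its conjugate, with coefficients $O(\delta)$.
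These two bases have modulus $\kappa$ and differ from $\kappa$.

Suppose that $\kappa>1$.
The inverse of $A_v$ is bounded and $\kappa<\abs{\lambda_2}$, so (F1) gives $\chi_\infty(\lambda_1)=\chi_\infty(\lambda_2)=0$.
Since $\kappa\lambda_1=\lambda_2\bar\lambda_2$, non-resonance shows that $\kappa$ is a root of neither $\chi_\infty$ nor $\chi_0$.
By (F2), $Q_v(u_2,\bar u_2)=O(\kappa^{-n})+o(\delta)=o(\delta)$.
This contradicts Lemma \ref{lem:sep}(3) under (a), and Lemma \ref{lem:sep}(2) under (b), where $\delta\le\varrho$.

If $\kappa=1$, then $M$ is hyperbolic by assumption.
Now (F3) gives $b_v+sQ_v(u_2,\bar u_2)=O(n^{-1/2})=o(\delta)$, which contradicts Lemma \ref{lem:sep}(3).
\end{proof}

\subsection{Optimality and the threshold}
An estimator is now any measurable function $\tilde\mu_n$ of $X_0,\dots,X_n$ with values in $M$.
The lower bound holds over arbitrarily small neighbourhoods, so it also applies to estimators that are given the search region in Theorem \ref{thm:upper}(b).

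\begin{theorem}[Lower bound]\label{thm:lower}
Let $(X_k)$ be a generic Gaussian R-VAR$(q)$ process.
For every neighbourhood $\mathcal N$ of $(0,I)$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\inf_{\tilde\mu_n}\sup_{(w,\Gamma)\in\mathcal N}P_{w,\Gamma}\big(d(\tilde\mu_n,\mu_w)\ge cr_n\big)\ge\frac1{25}.
\]
If $\lambda_1>\max\{1,\abs{\lambda_2}^2\}$, there is a fixed $(w,\Gamma)\in\mathcal N$ such that no sequence of estimators is consistent in probability under both $P_{0,I}$ and $P_{w,\Gamma}$.
\end{theorem}

\begin{proof}
We use Le Cam's two-point method; see \citet[Chapter 2]{tsybakov2009}.
Compare $P=P_{0,I}$ with $P_{v,\Gamma}$, where $\norm v=2cr_n$ and $c$ is small.
Let $\ell_n$ be the log-likelihood ratio of the second law to the first, based on $X_0,\dots,X_n$.
Since $d(\mu,\mu_v)=2cr_n$, every estimator satisfies
\begin{equation}\label{eq:lecam}
P\big(d(\tilde\mu_n,\mu)\ge cr_n\big)+P_{v,\Gamma}\big(d(\tilde\mu_n,\mu_v)\ge cr_n\big)\ge E\min\{1,\mathrm e^{\ell_n}\}.
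\end{equation}
We show that the right-hand side can be made at least $1/(4\mathrm e)>2/25$.

The vector $\mathbf Y=(Y_0,\dots,Y_n)$ is centred Gaussian.
By \eqref{eq:var}, its precision matrix $\mathcal P_n$ is banded with bounded entries, so $\norm{\mathcal P_n}\le C$.
The vector $(g_0,\dots,g_n)=\mathcal P_n\mathbf Y$ has covariance $\mathcal P_n$.
Hence
\begin{equation}\label{eq:score}
E\norm{g_k}^2\le C,\qquad E\norm{\sum_{k=0}^n\sigma^kg_k}^2\le C(n+1)\quad\text{for }\abs\sigma=1 .
\end{equation}
Put $N(y)=\Gamma^{-1}T_v(y)-y$ and $\mathbf N=(N(Y_k))_{k\le n}$.
Under $P_{v,\Gamma}$, the vectors $\Gamma^{-1}T_v(\log_\mu X_k)$ have the joint law of $\mathbf Y$.
A change of variables therefore gives, under $P$,
\begin{equation}\label{eq:llr}
\ell_n=-\sum_{k=0}^n\inpr{g_k}{N(Y_k)}-\frac12\inpr{\mathcal P_n\mathbf N}{\mathbf N}+\sum_{k=0}^n\log\det\big(I+DN(Y_k)\big).
\end{equation}
We shall take $\Gamma=I+O(\norm v)$.
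For small $c$ we then have $(v,\Gamma)\in\mathcal N$ and $\norm{DN}\le C\norm v\le\frac12$ everywhere.

Suppose first that $\lambda_1\notin(1,\infty)$.
Take $\Gamma=I$, and take $v$ parallel to $u_1$ if $\lambda_1<-1$.
Gaussian integration by parts gives $E\inpr{g_k}{N(Y_k)}=E\operatorname{tr}DN(Y_k)$, which cancels the linear term of the log-determinant.
By Lemmas \ref{lem:base}(1) and \ref{lem:var},
\[
-E\ell_n\le C\norm v^2\sum_{k=0}^n\big(1+E\dist(Y_k,\R v)^2\big)\le C'\norm v^2r_n^{-2}=4C'c^2 .
\]
For small $c$, Pinsker's inequality shows that the right-hand side of \eqref{eq:lecam} is at least $\frac12$.

Now let $\lambda_1>1$.
Take $h=u_1$ and $\Gamma=A_v$.
If $\kappa<1$, use Lemma \ref{lem:sep}(4) to choose $v$, independently of $n$, with $b_v=0$.
We work on the event $\{W_1>0\}$, which has probability $\frac12$.
Let $\Xi$ denote almost surely finite random variables that depend on none of $k$, $n$ and $v$.
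The Borel--Cantelli lemma gives $\norm{V_k}\le\Xi(k+1)$.
Thus $z_k=Y_k-W_1\lambda_1^kh$ satisfies $\norm{z_k}\le\Xi(k+1)\max\{1,\abs{\lambda_2}\}^k$.
By \eqref{eq:Dexp}, the last sum in \eqref{eq:llr} is at most $\Xi\norm v$ in absolute value.
For the other two terms there are three cases, with a fixed $\theta<1$.
\begin{itemize}
\item If $\kappa<1$, then \eqref{eq:exp} and $b_v=0$ give $\norm{N(Y_k)}\le\Xi\norm v\theta^k$.
\item If $\kappa>1$, the expansion \eqref{eq:pos} gives $\norm{N(Y_k)}\le\Xi\norm v\kappa^k$.
\item If $\kappa=1$, the same expansion writes $N(Y_k)$ as a combination of at most three fixed sequences $\sigma^k$ with $\abs\sigma=1$, plus a remainder.
The coefficients are bounded by $\Xi\norm v$, and the remainder by $\Xi\norm v\theta^k$.
\end{itemize}
In each case, \eqref{eq:score} and \eqref{eq:llr} show that $\abs{\ell_n}\le c\,\Xi_n$ on $\{W_1>0\}$, where $(\Xi_n)$ is a tight sequence that does not depend on $v$.
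For small $c$ it follows that $P(\ell_n\ge-1)\ge\frac14$ for all $n$, which is the required bound.

When $\kappa<1$, the pair $(v,\Gamma)$ does not depend on $n$ and $r_n=1$.
So \eqref{eq:lecam} rules out consistency under both laws.
\end{proof}

\section{Applications}

\subsection{Hyperbolic spaces}
The univariate normal or log-normal distributions with the Fisher--Rao metric form a hyperbolic plane, which is the setting of the aerosol study in \cite{abuqrais2026}.
On any real hyperbolic space, Theorems \ref{thm:upper} and \ref{thm:lower} cover every generic model, and no localisation is needed.
For instance, in Example \ref{ex:plane} take $\lambda_1=1.21$.
The reference point cannot be estimated consistently if $\lambda_2=1.05$.
The optimal rate is $n^{-1/2}$ if $\lambda_2=1.1$, and $(1.21/1.15^2)^n$ if $\lambda_2=1.15$.
A generic model whose only explosive root is positive always lies below the threshold.

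Part of the position of $\mu$ can still be recovered there.
For $\kappa<1$, the expansion \eqref{eq:exp} reads $Z_k=A_vY_k+b_v+O(\delta\theta^k)$.
Statement (F3), which does not use the assumption $\delta/r_n\to\infty$, then gives $b_v=O_P(n^{-1/2})$.
By \eqref{eq:hyp} below, $\hat\mu_n$ lies within $O_P(n^{-1/2})$ of the horosphere through $\mu$ centred at the limit point of the trajectory.

\subsection{Covariance matrices}
In a Euclidean space, $T_v(y)=y-v$.
Under (G1), statement (F3) gives $d(\hat\mu_n,\mu)=O_P(n^{-1/2})$, and \eqref{eq:llr} with $N=-v$ shows that this is optimal.
The dependence of the rate on the roots is therefore due to curvature.

The positive definite $l\times l$ matrices, $l\ge2$, with the affine-invariant metric form the product $\R\times M$, where $M=SL_l(\R)/SO(l)$.
The first factor records the log-determinant and the second the shape.
On a product, $T_v$ acts componentwise, and \eqref{eq:contrast} bounds each component of the residuals.
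The proofs of Proposition \ref{prop:generic} and Theorem \ref{thm:upper} therefore apply to the shape, with $Y_k$ and $u_j$ replaced by their projections onto $\fp$.
In the proof of Theorem \ref{thm:lower}, take $v\in\fp$ and let $\Gamma$ be the identity on the flat factor.
For almost all coefficients, the local minimax rate is thus $n^{-1/2}$ for the log-determinant of the reference matrix and $r_n$ for its shape.

\section{Conclusions and future work}
For almost every vector autoregression on a symmetric space of non-compact type, the local minimax rate for the reference point is determined by two characteristic roots.
A suitably weighted residual criterion attains this rate.
When $\lambda_1>\max\{1,\abs{\lambda_2}^2\}$, neither residual minimisation nor any other method is consistent throughout a neighbourhood of the model.

Two questions remain when $\lambda_1>1$ and $M$ is not real hyperbolic.
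We have not shown that the search region in Theorem \ref{thm:upper}(b) can be enlarged to all of $M$, because $Q_v(u_2,\bar u_2)$ may have zeros far from $v=0$.
Exactly at the threshold, we have proved only the lower bound on these spaces.
On all spaces, unit roots and resonant coefficients, which include scalar multiples of the identity, lie outside the generic set treated here.
Limit distributions and efficient algorithms for minimising \eqref{eq:contrast} are also left for future work.

\appendix
\section{Proofs}

We use the Daleckii--Krein formulae for the derivatives of a function of a symmetric matrix \citep[Section V.3]{bhatia1997}.
Let $h$ be regular, and let $\mathsf P_a$ be the spectral projections of $\ad h$.
Choose a smooth function $F$ that vanishes near $0$ and equals $\abs s$ near each non-zero eigenvalue.
Since the rank of $\ad y$ is locally constant, $\abs{\ad y}=F(\ad y)$ for $y$ near $h$.
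With $F[\cdots]$ denoting divided differences, the formulae give, on $\fp$,
\begin{align}
D\Lambda(h)[x]&=\sum_{a,b}F[a,b]\,\mathsf P_a(\ad x)\mathsf P_b,\label{eq:dk1}\\
L_h(x,x)&=2\sum_{a,b,c}F[a,b,c]\,\mathsf P_a(\ad x)\mathsf P_b(\ad x)\mathsf P_c .\label{eq:dk2}
\end{align}

\subsection{Proof of Proposition \ref{prop:nondeg}}\label{app:nondeg}
\begin{proof}
We use induction on $d$, removing the roots attached to the highest root as in the cascade construction of \cite{kostant2012}.
The operator $L=L_h$ is block diagonal on a product, so we may assume that $M$ is irreducible.
Call a restricted root $\alpha$ positive if $\alpha(h)>0$, and let $\beta$ be the highest root.
For every positive root $\alpha\ne\beta$, the integer $2\inpr\alpha\beta/\inpr\beta\beta$ is $0$ or $1$.
Call a root even or odd according to the parity of this integer.
This gives an orthogonal $\mathbb Z/2$-grading $\fg=\fg^0\oplus\fg^1$, with $\ker\ad h\subset\fg^0$, and a corresponding splitting $\fp=\fp^0\oplus\fp^1$.
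If there are no odd roots, irreducibility forces the root system to be $\{\pm\beta\}$.
Then $M$ has constant curvature, and \eqref{eq:Lhyp} proves the claim.

Otherwise, $\fp^0$ is a proper Lie triple system containing $\fa$.
The totally geodesic submanifold tangent to it is the product of a lower-dimensional space of non-compact type and a Euclidean factor, whose tangent space is
\[
\fz=\{v\in\fa:\alpha(v)=0\text{ for all even roots }\alpha\}.
\]
The component of $h$ in the first factor is regular.
By induction, for almost every $x_0\in\fp^0$, the restriction of $L(x_0,x_0)$ to $\fp^0$ has kernel exactly $\fz$.

Fix $x_1\in\fp^1$ with a non-zero component in every odd root space.
By \eqref{eq:dk2}, the operators $L(x_0,x_0)$ and $L(x_1,x_1)$ preserve $\fp^0$ and $\fp^1$, while $L(x_0,x_1)$ interchanges them.
Let $L^1$ be the restriction of $L(x_0,x_0)$ to $\fp^1$.
When $L^1$ is invertible, define a quadratic form on $\fz$ by
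\[
\mathcal Q(v)=\inpr{L(x_1,x_1)v}{v}-4\inpr{(L^1)^{-1}L(x_0,x_1)v}{L(x_0,x_1)v}.
\]
We claim that, for almost every $x_0$, the operator $L^1$ is invertible and $\mathcal Q$ is non-degenerate.
Both determinants are rational in $x_0$, so one example suffices.

Take a non-zero $x_0\in\fp\cap(\fg_\beta\oplus\fg_{-\beta})$, and put $J=\ad x_0$.
In the copy of $\mathfrak{sl}_2(\R)$ generated by its two components, $x_0$ is conjugate to a non-zero multiple of the coroot of $\beta$.
That coroot acts on $\fg^1$ with eigenvalues $\pm1$, so $J$ is invertible on $\fg^1$.
For a positive odd root $\alpha$, the operator $J$ interchanges $\fg_\alpha$ and $\fg_{\alpha-\beta}$, and $\alpha-\beta$ is negative.
Thus on $\fg^1$ it only connects eigenvalues $a,b$ of $\ad h$ that have opposite signs and satisfy $\abs{a-b}=\beta(h)$.
For such a pair,
\[
F[a,b,a]=\frac{2\abs b}{\beta(h)^2},\qquad F[a,b,0]=\frac2{\beta(h)},\qquad F[0,b,0]=\frac1{\abs b}.
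\]
Let $v\in\fz$ and $\eta=[x_1,v]\in\fg^1$.
Since $\beta(v)=0$, we have $Jv=0$.
Formula \eqref{eq:dk2} and its polarisation give
\[
L^1=\frac{4}{\beta(h)^2}J\abs{\ad h}J\big|_{\fp^1},\qquad
L(x_0,x_1)v=\frac{2}{\beta(h)}J\eta,\qquad
\inpr{L(x_1,x_1)v}{v}=2\inpr{\abs{\ad h}^{-1}\eta}{\eta}.
\]
Hence $L^1$ is positive definite and $\mathcal Q(v)=(2-4)\inpr{\abs{\ad h}^{-1}\eta}{\eta}$.
If $v\ne0$, some root is non-zero at $v$.
That root is odd, so $\eta\ne0$.
Thus $\mathcal Q$ is negative definite, which proves the claim.

Finally, choose $x_0$ satisfying both the induction hypothesis and the claim, and let $x=x_0+tx_1$.
For small $t$, the $\fp^1$ block of $L(x,x)$ is invertible.
Its Schur complement is $L(x_0,x_0)|_{\fp^0}+t^2\mathcal S+O(t^4)$, where the quadratic form of $\mathcal S$ restricts to $\mathcal Q$ on $\fz$.
The determinant of this complement is $t^{2\dim\fz}(C+o(1))$ with $C\ne0$.
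So $L(x,x)$ is invertible for small $t\ne0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:base}}\label{app:base}
\begin{proof}
The gradient of $\frac12d^2(\cdot,x)$ at $p$ is $-\log_px$, so the covariant derivative of $p\mapsto\log_px$ is minus the Hessian of this function.
The same identity is used in \citet[Appendix A.2]{abuqrais2026}.
As the curvature is parallel, the Jacobi equation has constant coefficients, and the Hessian is $f(\ad\log_px)$ with $f(s)=s\coth s$.
In the parallel frame along $t\mapsto\mu_{tv}$, the curve $y_t=T_{tv}(y)$ therefore solves
\begin{equation}\label{eq:ode}
\dot y_t=-f(\ad y_t)v,\qquad y_0=y .
\end{equation}

1. The function $f$ is smooth and Lipschitz, and $\max\{1,\abs s\}\le f(s)\le1+\abs s$.
A Lipschitz function of a symmetric matrix is Lipschitz in the Hilbert--Schmidt norm.
Hence the vector fields $f(\ad y)v$ and $\Lambda(y)v$ have Lipschitz constants $O(\norm v)$ and differ by at most $\norm v$.
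Gronwall's inequality gives the bounds on $DT_v-I$, $(DT_v)^{-1}$ and $T_v-H_v$, and shows that $H_v$ is bi-Lipschitz.
Homogeneity of $H_v$ follows from that of $\Lambda$.
On the line $\R v$ we have $T_v(y)=y-v$, and the bound on $DT_v-I$ gives the remaining estimate.

2. By \eqref{eq:ode},
\[
\inpr{y-T_v(y)}{v}=\int_0^1\inpr{f(\ad y_t)v}{v}\,dt\ge\norm v^2 .
\]
If $\norm y\ge1$, part 1 gives $\norm{y_t-y}\le Ct\norm y$.
Under the stated hypothesis there is therefore $t_0>0$, independent of $y$ and $v$, such that $\norm{y_t}\le2\norm y$ and $\norm{[y_t,v]}\ge\frac12\eta\norm y\norm v$ for $t\le t_0$.
For these $t$, the integrand is at least $\norm{[y_t,v]}^2/\norm{\ad y_t}\ge c\norm y\norm v^2$.

3. For $\epsilon>0$, the map $\mathcal T(v,x,\epsilon)=\epsilon T_v(x/\epsilon)$ is the time-one map of the field $-\epsilon f(\ad x/\epsilon)v$.
On a compact set of regular vectors, the non-zero eigenvalues of $\ad x$ stay away from zero.
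Writing the contribution of these eigenvalues as a Cauchy integral, we obtain
\[
\epsilon f(\ad x/\epsilon)=\Lambda(x)+\epsilon\Pi(x)+O(\mathrm e^{-c/\epsilon})
\]
on $\fp$, and every derivative of the remainder in $(x,\epsilon)$ is also exponentially small.
So the field extends smoothly to $\epsilon=0$.
The limiting field $-\Lambda(x)v$ lies in $[\mathfrak k,x]$, and hence is tangent to the orbit of $x$ under the isotropy group.
This orbit is compact and consists of regular vectors.
By smooth dependence of solutions on parameters, $\mathcal T$ is smooth for regular $x$ and $\epsilon\ge0$, with $\mathcal T(v,x,0)=H_v(x)$.

Put $b_v=\partial_\epsilon\mathcal T(v,h,0)$.
Since $\mathcal T(0,x,\epsilon)=x$, every derivative of $\mathcal T-x$ in $(x,\epsilon)$ is $O(\norm v)$.
Now expand $T_v(\rho h+z)=\rho\,\mathcal T(v,h+z/\rho,1/\rho)$ and its derivative by Taylor's theorem, using $H_v(h)=A_vh$.
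This gives \eqref{eq:exp} and \eqref{eq:Dexp}.
Finally, $\partial_v\mathcal T(0,x,\epsilon)=-\epsilon f(\ad x/\epsilon)$, which gives \eqref{eq:lin}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sep}}\label{app:sep}
\begin{proof}
1. By \eqref{eq:euler} and the definition of $H_v$,
\[
\inpr{B_vh}{v}=-\frac12\int_0^1\inpr{\big(\Lambda(H_{tv}(h))+\Lambda(H_{tv}(-h))\big)v}{v}\,dt .
\]
The integrand is continuous and non-negative.
So $B_vh=0$ implies $\Lambda(h)v=0$, that is, $v\in\fa$.

Let $v\in\fa$.
Then $T_v(\pm\rho h)=\pm\rho h-v$, so $\bar b_v=-v$.
The points $\pm h$ are zeros of the field $-\Lambda(\cdot)v$.
By \eqref{eq:dk1}, its linearisations there are $\pm\mathcal D_v$, where $\mathcal D_v=\sgn(\ad h)\ad v$ on $\fp$.
This operator is symmetric and has the same kernel in $\fp$ as $\ad v$.
Thus $\bar A_v=\cosh\mathcal D_v$ is invertible, and $B_v=\sinh\mathcal D_v$.
If $B_vu=0$ or $\mathcal D_vu=0$, then $v$ commutes with the span of $h$, $\operatorname{Re}u$ and $\operatorname{Im}u$.
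This gives $L_h(u,\bar u)v=0$, and hence $v=0$.

It follows that the smooth maps $v\mapsto(B_vh,B_vu)$ and $v\mapsto(B_vh,\bar b_v)$ vanish only at $v=0$.
Their derivatives at $0$ are injective.
Indeed, by \eqref{eq:lin} the first component has derivative $-\Lambda(h)$, with kernel $\fa$, and on $\fa$ the second components have derivatives $v\mapsto\mathcal D_vu$ and $v\mapsto-v$.
Compactness gives the two inequalities, locally uniformly in $(h,u)$.

2. This follows from \eqref{eq:lin} and the invertibility of $L_h(u,\bar u)$.

3. Rescale so that the curvature is $-1$ and $\norm h=1$.
Use the upper half-space model, with $\mu=(0,1)$, with $h$ pointing upwards and with $\mu_v=(a,\mathrm e^t)$.
On bounded sets, $\norm v$ is comparable to $\norm a+\abs t$.
We express vectors at $\mu_v$ in the normalised coordinate frame.
This changes $b_v$ and $Q_v$ by one orthogonal map, which does not affect the claim.

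The vector $H_v(y)=\lim_{\rho\to\infty}T_v(\rho y)/\rho$ has the same length and the same ideal endpoint as $y$.
Describe a direction at angle $\vartheta$ from the vertical, with horizontal unit direction $\hat z$, by $\zeta=\tan(\vartheta/2)\hat z$.
The geodesic from $(a,\mathrm e^t)$ in this direction ends at $a+\mathrm e^t\zeta/\norm\zeta^2$.
So $H_v$ acts on directions by
\[
\zeta\longmapsto\mathrm e^t\,\frac{\zeta-\norm\zeta^2a}{1-2\inpr a\zeta+\norm a^2\norm\zeta^2}.
\]
For $y=h+z$ with $z\perp h$, we have $\zeta=z/2+O(\norm z^3)$.
Expanding, and using $\norm{H_v(y)}=\norm y$,
\[
H_v(h+z)=\Big(1+\tfrac12(1-\mathrm e^{2t})\norm z^2\Big)h+\mathrm e^t\Big(z+\inpr az z-\tfrac12\norm z^2a\Big)+O(\norm z^3).
\]
Also $\exp_\mu(\rho h)=(0,\mathrm e^\rho)$, whose distance from $(a,\mathrm e^\rho)$ tends to zero, so $T_v(\rho h)=(\rho-t)h+o(1)$.
Put $L=L_h(u,\bar u)$.
Comparing with \eqref{eq:Lhyp}, polarising, and using $Q_v(h,\cdot\,)=0$, we find
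\begin{equation}\label{eq:hyp}
b_v=-th,\qquad Q_v(u,\bar u)=-\mathrm e^tL\big((\sinh t)h+a\big).
\end{equation}
The invertible operator $L$ preserves $h^\perp$, and $Lh$ is a positive multiple of $h$.
The components of $b_v$ and $sQ_v(u,\bar u)$ along $h$ therefore have the same sign, and both inequalities follow.

4. Take a root with $\alpha(h)>0$ and a small non-zero $U\in\fg_\alpha$.
The isometry $g=\exp U$ sends $\mu$ to a point $\mu_v$ with $v$ small and non-zero, and
\[
d\big(g\exp_\mu(\rho h),\exp_\mu(\rho h)\big)=d\big(\exp(\mathrm e^{-\rho\alpha(h)}U)\mu,\mu\big)\longrightarrow0
\]
as $\rho\to\infty$.
Since $\log_{\mu_v}$ is $1$-Lipschitz, $T_v(\rho h)=\rho\,\tau_v^{-1}dg(h)+o(1)$.
Comparison with \eqref{eq:exp} gives $b_v=0$.
\end{proof}

\end{document}
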